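# On 2-Layer Connectionist Models with Many Outputs: A Plateau at Half the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many intermediate neurons a 2-layer threshold network with unrestricted real weights needs in order to compute every map from $n$ bits to $m$ bits. The sum of products construction uses $2^n$ of them, whatever $m$ is. We prove that if $m/n^2\to\infty$ and $\log m=o(2^n)$, then $(1/2+o(1))2^n$ are necessary and sufficient. The width thus stays asymptotically the same while the number of outputs grows from polynomial to doubly exponential. For larger $m$ we find the leading constant, which rises from $1/2$ to $1$ along an entropy curve. For $n\le m\le n^2$ the width is $\Theta(m2^n/n^2)$. If $m/2^n\to\infty$, no number of added layers saves a constant fraction of the width.

## 1 Introduction

[Ho, 1989] showed that the class of maps computed by 2-layer connectionist machines grows with every added intermediate neuron until it contains all maps. With $n$ inputs and $m$ outputs, that paper places the top of this hierarchy between width $\Omega(m2^n/n^3)$ and width $2^n$. The two bounds cross when $m$ is much larger than $n^3$, because the lower one charges a new neuron for one outgoing link instead of $m$. So where does the hierarchy end when there are many outputs?

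Earlier work on this width mostly concerns one output. There it is $\Omega(2^n/n^2)$ on the cube (see [Kane and Williams, 2016]), and at most about $N/d$ on $N$ points in general position in $\mathbb R^d$ [Baum, 1988]. For any number of outputs, $N-1$ neurons suffice on $N$ points [Huang and Huang, 1991]. We know of no earlier upper bound below $(1-o(1))2^n$ when $m/n^2\to\infty$. The closest result is on sign rank. [Alon, Frankl and Rödl, 1985] proved that any $m$ functions on $N$ points are thresholds of $(1/2+o(1))N$ common features if $\log m=o(N)$, and that this is tight if also $m/N^2\to\infty$. Their features are arbitrary real-valued functions, so their construction does not give a machine.

Our result is that threshold neurons do equally well. If $m/n^2\to\infty$, the least width that computes every map is $(\alpha+o(1))2^n$, where $\alpha\in[1/2,1]$ is defined by

$$1-h(\alpha)=\min\{1,\ 2^{-n}\log m\}. \tag{1}$$

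Here $h$ is the binary entropy function, logarithms are binary, and limits are taken as $n\to\infty$. In particular the width is asymptotic to $2^{n-1}$ if $m/n^2\to\infty$ and $\log m=o(2^n)$. This plateau cannot begin at a smaller order of $m$, since the width is $\Theta(m2^n/n^2)$ for $n\le m\le n^2$. If $m/2^n\to\infty$, formula (1) holds for every number of layers from two upward.

## 2 Layered models with many outputs

Let $X=\{0,1\}^n$ and $N=2^n$, with $n\ge2$. A *threshold function* has the form $[\ell>0]$, where $\ell$ is a real affine function and the bracket denotes a truth value.

**Definition** A *$t$-layer machine of width $w$* has $n$ inputs, then $t-1$ intermediate layers of $w$ neurons each, then $m$ output neurons. Each neuron computes a threshold function of the preceding layer. For $t\ge2$, let $w_t(n,m)$ be the least width at which such machines compute every map $X\to\{0,1\}^m$. We write $w(n,m)=w_2(n,m)$.

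As in the formal definition of [Ho, 1989], the width does not count the output layer. The indicator of a point of $X$ is a threshold function, and a layer can copy its predecessor. Hence $w_t(n,m)\le w(n,m)\le N$.

We identify a Boolean function $f$ with its *sign vector* $2f-1\in\{\pm1\}^X$. Products of vectors are taken entrywise. Let $V$ be a subspace of $\mathbb R^X$.

1. $V$ *represents* a sign vector $\sigma$ if some $v\in V$ has $\sigma(x)v(x)>0$ for all $x$.
2. The *cost* of $V$ is the least $w$ such that $V$ lies in the span of the constant $1$ and $w$ threshold functions.
3. $V$ is *generic* if its restriction to every set $S$ of $\dim V$ points is all of $\mathbb R^S$.

The cost of a sum of spaces is at most the sum of their costs.

**Lemma 1** *A map is computed by a 2-layer machine of width $w$ if and only if some space of cost at most $w$ represents all $m$ of its components.*

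*Proof.* Raise each output threshold slightly, so that no input produces a tie. An output then takes the sign of an arbitrary nowhere-zero vector in the span of $1$ and the intermediate neurons. □

For an integer $s\ge1$ put

$$p(s)=2^{-(N-1)}\sum_{i\ge s}\binom{N-1}{i}.$$

Thus $p$ is nonincreasing and $p(N)=0$. By Stirling's formula, for fixed $\beta\in(1/2,1)$,

$$p(\lceil\beta N\rceil)=2^{-(1-h(\beta)+o(1))N}. \tag{2}$$

We use the function counting theorem of [Cover, 1965], which goes back to Schläfli.

**Theorem 2 (Cover)** *A subspace of $\mathbb R^X$ of dimension at most $s$ represents at most a fraction $1-p(s)$ of the sign vectors. Equality holds for a generic subspace of dimension $s$.*

In particular there are at most $2^{n^2}$ threshold functions on $X$. Our lower bounds come from counting layer by layer, as in [Baldi and Vershynin, 2019].

**Lemma 3** *Let $w=w_t(n,m)$. Put $b=n^2$ if $t=2$, and $b=N$ if $t>2$. Then*

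*(a) $w\ge (N-1)/2-(N/2)\sqrt{b/m}$;*

*(b) $w\ge (N-1)\min\{1/4,\ m/(8b)\}$;*

*(c) $m\,p(w+1)\le bw$.*

*Proof.* The last intermediate layer computes one of at most $2^{bw}$ tuples of Boolean functions. Each tuple spans, together with $1$, a space of dimension at most $w+1$. Since all $2^{mN}$ maps are computed, Theorem 2 gives

$$2^{bw}\,(1-p(w+1))^m\ge1 .$$

Part (c) follows from $1-p\le e^{-p}$.

For the other parts we may assume that $D=(N-1)/2-w$ is nonnegative. Hoeffding's inequality gives $1-p(w+1)\le e^{-2D^2/(N-1)}$. Therefore

$$2mD^2\le bw(N-1).$$

As $w\le N/2$, this implies (a). If $w\le(N-1)/4$, then $D\ge(N-1)/4$, and it implies (b). □

## 3 2-Layer models with many outputs

No fixed intermediate layer with fewer than $N-1$ neurons serves every Boolean function, because $p(s)>0$ for $s<N$. We therefore choose the layer at random. Following [Alon, Frankl and Rödl, 1985], we multiply a generic space $V$ by a random sign vector $\tau$.

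The difficulty is that $\tau$ does not carry threshold functions to threshold functions. We need a generic $V$ for which every $\tau V$ costs little more than its dimension. We will build it from sparse vectors.

**Definition** A nonempty set $B\subseteq X$ is *free* if it is affinely independent and its affine hull contains no other point of $X$. A *block* on $B$ is a list of vectors, each of which is $\pm1$ on $B$ and $0$ elsewhere.

The next lemma extends the device of [Baum, 1988] of enclosing points in a thin slab. Its point is that one side of the slab can be shared by many vectors.

**Lemma 4** *Let $B$ be free. Then the span of the indicator $1_B$ has cost at most $2$, and the span of any block of $j$ vectors on $B$ has cost at most $j+2$.*

*Proof.* Consider the space of affine functions vanishing on $B$. For each $x\in X\setminus B$, those that also vanish at $x$ form a proper subspace. Hence there is an affine $\ell$ whose zeros in $X$ are exactly the points of $B$. Let $g=[\ell>0]$.

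Given $A\subseteq B$, affine independence provides an affine $\ell_A$ equal to $1$ on $A$ and to $-1$ on $B\setminus A$. For small $\gamma>0$,

$$[\ell+\gamma\ell_A>0]=g+1_A .$$

So $g+1_A$ is a threshold function for every $A\subseteq B$. The two functions $g$ and $g+1_B$ yield $1_B$. Each vector of a block has the form $2\cdot1_A-1_B$ and needs only the one further function $g+1_A$. □

**Example 1** Let $n=3$, $B=\{000,111\}$ and $g=[x_1+2x_2-3x_3>0]$. Then

$$[2x_1+4x_2-5x_3>0]=g+1_{\{111\}},\qquad [2x_1+4x_2-8x_3+1>0]=g+1_{\{000\}}.$$

Random sets are free even when their size is close to $n$ [Odlyzko, 1988]. Here we need only the easy case of bounded size.

**Lemma 5** *For fixed $k$, with probability $1-o(1)$, $k$ independent uniform points of $X$ are distinct and form a free set. Hence a uniform $k$-element subset of $X$ is free with probability $1-o(1)$.*

*Proof.* With probability at least $1-k(1-2^{-k})^n$, each of the points has a coordinate in which it is $1$ and all the others are $0$. The coefficients of any linear combination of the points can then be read from these coordinates. So the points are linearly independent. An affine combination that lies in $X$ has coefficients in $\{0,1\}$ with sum $1$, and is therefore one of the points. □

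We need two more known results. The first is the existence of good low-density parity-check codes [Gallager, 1963]. The second is the Littlewood–Offord bound of [Erdős, 1945].

**Theorem 6 (Gallager)** *For every $\varepsilon>0$ there are $k_0$ and $\delta>0$ with the following property. For all large $N$ there is a 0/1 matrix with $N$ columns, at most $\varepsilon N$ rows and at most $k_0$ ones in each row, in which any $\delta N$ or fewer columns are linearly independent over $GF(2)$.*

**Theorem 7 (Erdős)** *If a real vector has at least $r$ nonzero entries, then a uniform $\pm1$ vector is orthogonal to it with probability at most $r^{-1/2}$.*

We can now construct the space.

**Theorem 8** *For every $\varepsilon>0$, all sufficiently large $n$ and every integer $1\le s\le N$, there is a generic space $V$ of dimension $s$ such that $\tau V$ has cost at most $s+\varepsilon N$ for every sign vector $\tau$.*

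*Proof.* It suffices to obtain the bound $s+10\varepsilon N$ for $0<\varepsilon<1$. Multiplication by $\tau$ turns a block on $B$ into another block on $B$. Hence the bound $j+2$ of Lemma 4 survives every such multiplication.

*Step 1: removing sparse dependencies.* Take the matrix of Theorem 6, without zero rows, and assign its columns to the points of $X$ by a uniform random bijection. Each row becomes the indicator of a uniform set of some size at most $k_0$. By Lemma 5 we can fix the bijection so that only $o(N)$ of these sets are not free.

Let $U_0$ be the real span of the rows. After multiplication by $\tau$, a row on a free set costs at most $3$. Any other row costs at most $k_0$, using indicators of points. So for large $n$, every $\tau U_0$ has cost at most $4\varepsilon N$.

Columns that are independent over $GF(2)$ have an odd maximal minor, so they are independent over $\mathbb R$. Therefore

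$$\text{every nonzero }u\in U_0^\perp\text{ has more than }\delta N\text{ nonzero entries.} \tag{3}$$

*Step 2: one random block.* Put $j=\lceil1/\varepsilon\rceil$ and $\eta=2^{-4j/\varepsilon}$. Choose integers $r$ and then $q$ such that

$$jr^{-1/2}\le\eta/3,\qquad rj(1-\delta)^q\le\eta/3 .$$

These constants depend only on $\varepsilon$. Draw $rjq$ independent uniform points of $X$, and let $B$ be the set they form. Draw a block on $B$ of $j$ vectors with independent uniform signs. Keep the block if $B$ is free, and discard it otherwise.

*Claim.* Let $K\subseteq U_0^\perp$ be a fixed subspace of dimension at most $j$. With probability at least $1-\eta$, the block is kept and no nonzero vector of $K$ is orthogonal to all of its vectors.

To prove this, divide the draws of points into $r$ rounds, each made of $j$ runs of $q$ draws. During a round, follow the space of vectors in $K$ that vanish at all points drawn so far in that round. If this space is nonzero at the start of a run, fix a nonzero vector in it. By (3), the run misses the support of this vector with probability at most $(1-\delta)^q$. Otherwise the dimension drops. So, except with probability $\eta/3$, every round ends with the zero space.

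By Lemma 5, for large $n$ the points are distinct and $B$ is free, except with probability $\eta/3$. Condition on a draw of points for which both events hold. Each round then meets the support of each nonzero vector of $K$. Hence *every* nonzero vector of $K$ has at least $r$ nonzero entries in $B$.

Now reveal the $j$ vectors one at a time, as in the rank argument of [Komlós, 1967]. Follow the space of vectors in $K$ orthogonal to those revealed so far. While this space is nonzero, fix a nonzero vector in it. By Theorem 7, the next vector lowers the dimension except with probability $r^{-1/2}$. So the space ends at zero except with probability $\eta/3$. This proves the claim.

*Step 3: many blocks.* Put

$$F=\lceil\varepsilon N/j\rceil,\qquad T=\lceil s/j\rceil+F\le2N,$$

and draw $T$ independent blocks as in Step 2. Let $U$ be the span of $U_0$ and the kept blocks.

Fix a set $S$ of $s$ points. Let $K_i$ be the space of vectors supported in $S$ that are orthogonal to $U_0$ and to the kept blocks among the first $i$. Then $\dim K_0\le s$. Call $i$ *bad* if

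$$\dim K_i>\max\{0,\ \dim K_{i-1}-j\}.$$

Condition on the first $i-1$ blocks, and apply the claim to a subspace $K\subseteq K_{i-1}$ of dimension $\min\{j,\dim K_{i-1}\}$. With probability at least $1-\eta$ we get $K\cap K_i=\{0\}$, and then $i$ is not bad.

If $K_T\ne\{0\}$, at least $F$ indices are bad. The probability of this is at most

$$\binom TF\eta^F\le2^{2N}2^{-4N}=2^{-2N}.$$

There are at most $2^N$ sets $S$. So we can fix the blocks in such a way that $K_T=\{0\}$ for all of them. This says that the restriction of $U$ to every set $S$ of $s$ points is all of $\mathbb R^S$.

By Step 1 and Lemma 4, for large $n$ the cost of every $\tau U$ is at most

$$4\varepsilon N+T(j+2)\le4\varepsilon N+(s+\varepsilon N)(1+2\varepsilon)+2(j+2)\le s+10\varepsilon N.$$

*Step 4: passing to a subspace.* For each set $S$ of $s$ points, the determinant of $(v_i(x))_{i\le s,\,x\in S}$ is a nonzero polynomial function of $(v_1,\dots,v_s)\in U^s$. Choose a tuple at which none of these finitely many polynomials vanishes. Its span $V$ is generic of dimension $s$, and $\tau V\subseteq\tau U$. □

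**Corollary 9** *For every $\varepsilon>0$, all sufficiently large $n$ and every integer $1\le s\le N$, there is a probability distribution on intermediate layers of at most $s+\varepsilon N$ neurons with the following property. Each Boolean function can be computed by one output neuron on the random layer with probability at least $1-p(s)$. Consequently,*

$$m\,p(s)<1\quad\text{implies}\quad w(n,m)\le s+\varepsilon N.$$

*Proof.* Take $V$ from Theorem 8 and choose $\tau$ uniformly. Use a layer that attains the cost of $\tau V$. The space $\tau V$ represents $\sigma$ exactly when $V$ represents $\tau\sigma$. For each fixed $\sigma$ the vector $\tau\sigma$ is uniform, so by Theorem 2 this has probability $1-p(s)$. If $m\,p(s)<1$, then for any $m$ given functions some $\tau$ serves all of them, and Lemma 1 applies. □

Cover's capacity of two patterns per weight is a statement about random labels. Corollary 9 attains it asymptotically for every labelling of the cube, with a random layer of threshold neurons chosen without seeing the labels.

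**Theorem 10** *Let $\alpha\in[1/2,1]$ be given by (1).*

*(a) If $m/n^2\to\infty$, then $w(n,m)=(\alpha+o(1))2^n$. If in addition $\log m=o(2^n)$, then $w(n,m)=(1/2+o(1))2^n$.*

*(b) If $m/2^n\to\infty$, then $w_t(n,m)=(\alpha+o(1))2^n$, uniformly in $t\ge2$.*

*Proof.* Let $w=w_t(n,m)$, where $t=2$ in (a) and $t=t(n)\ge2$ is arbitrary in (b). In both cases the number $b$ of Lemma 3 satisfies $b/m\to0$. By passing to subsequences, it suffices to assume $\alpha\to a$ and to show $w/N\to a$. Recall that $h$ is strictly decreasing on $[1/2,1]$.

For the upper bound, fix $\varepsilon>0$. If $a=1$, Corollary 9 with $s=N$ gives $w\le(1+\varepsilon)N$. If $a<1$, fix $\beta\in(a,1)$. For large $n$ we have $\alpha<1$, so $\log m=(1-h(\alpha))N$. By (2),

$$m\,p(\lceil\beta N\rceil)=2^{(h(\beta)-h(a)+o(1))N}<1 .$$

Corollary 9 gives $w\le w(n,m)\le\lceil\beta N\rceil+\varepsilon N$. Hence $\limsup w/N\le a$.

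For the lower bound, Lemma 3(a) settles the case $a=1/2$. If $a>1/2$, fix $\beta\in(1/2,a)$, and suppose that $w+1\le\lceil\beta N\rceil$ for infinitely many $n$. Since $\log m\ge(1-h(\alpha))N$, Lemma 3(c) and (2) give, for these $n$,

$$bN\ge m\,p(w+1)\ge2^{(h(\beta)-h(a)-o(1))N}.$$

This is impossible, because $bN$ is at most polynomial in $N$. Hence $\liminf w/N\ge a$. □

**Example 2** For $m=n^3$, for $m=2^n$ and for $m=2^{\lfloor2^n/n\rfloor}$, the width $w(n,m)$ is asymptotic to $2^{n-1}$. For $m=2^{2^{n-1}}$ we have $h(\alpha)=1/2$, and the width is about $0.89\cdot2^n$.

Very little about the cube was used, and the argument also covers Baum's setting.

**Corollary 11** *Let $X$ be any set of $N>d$ points in $\mathbb R^d$ with no $d+1$ on a hyperplane. Suppose that $d\to\infty$ and $m/(d\log N)\to\infty$. Then the least width at which 2-layer machines compute every map $X\to\{0,1\}^m$ is $(\alpha+o(1))N$, where $\alpha\in[1/2,1]$ satisfies $1-h(\alpha)=\min\{1,(\log m)/N\}$.*

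*Proof.* Every nonempty set of at most $d$ points is free, and a fixed number of independent uniform points are distinct with probability $1-O(1/N)$. So Lemma 5 holds, and Step 1 of Theorem 8 has no exceptional rows. By Theorem 2 there are at most $2N^d$ threshold functions on $X$. Hence Lemma 3 holds for $t=2$ with $b=1+d\log N$. The proofs of Theorem 8, Corollary 9 and Theorem 10(a) now apply unchanged. □

## 4 2-Layer models with fewer outputs

We return to the cube and show that the order $n^2$ in Theorem 10(a) cannot be lowered. This time we use large free sets on which many outputs are constant. Such sets must be found inside an arbitrary large subset of the cube.

We use an observation from [Odlyzko, 1988]. A space of dimension $r$ contains at most $|A|^r$ vectors with all entries in a finite set $A$, because $r$ suitable coordinates determine the vector.

**Lemma 12** *For large $n$, every $Y\subseteq X$ with $|Y|>2^{0.94n}$ contains a free set of more than $n/50$ points.*

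*Proof.* Freeness is an affine notion, so we may take the cube to be $\{\pm1\}^n$. Call a set $B$ of cube points, with linear span $L$, *good* if

1. $B$ is linearly independent;
2. the only cube points in $L$ are those of $B$ and their negatives;
3. every nonzero vector of $L$ has more than $n/10$ nonzero coordinates.

A nonempty good set is free, since the negative of a point of $B$ has coefficient sum $-1$. The empty set is good. So it suffices to show that if $B$ is good and $r=|B|\le n/50$, then fewer than $2^{0.94n}$ cube points $x$ fail to extend $B$ to a larger good set.

First exclude every $x$ that agrees with a vector of $L$ outside some $\lfloor n/10\rfloor$ coordinates. The number of these is at most

$$\binom n{\lfloor n/10\rfloor}2^{n/10}2^r\le2^{0.6n}.$$

For any other $x$ we have $x\notin L$, and $B\cup\{x\}$ satisfies conditions 1 and 3. Suppose condition 2 fails. Then there is a cube point $y=\lambda x+v$ with $v\in L$, $y\notin\pm B$ and $y\ne\pm x$. Here $\lambda\ne0$ and $v\ne0$. Replacing $y$ by $-y$ if necessary, assume $\lambda>0$.

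Case 1, $\lambda=1$: the entries of $v=y-x$ lie in $\{0,\pm2\}$, so there are at most $3^r$ choices of $v$. On the support of $v$, which has more than $n/10$ coordinates, $x=-v/2$. This leaves at most $3^r2^{0.9n}\le2^{0.932n}$ points $x$.

Case 2, $\lambda\ne1$: fix a set $I$ of $r$ coordinates onto which $L$ projects bijectively. Let $x',y'\in L$ agree with $x,y$ on $I$. There are at most $4^r$ such pairs. Comparing entries on $I$ gives $v=y'-\lambda x'$, and so $y-y'=\lambda(x-x')$. Since $x\notin L$, some coordinate $i$ has $x_i\ne x'_i$. The data $(x',y',i,x_i,y_i)$ determine $\lambda$, and hence $v$. The four numbers $\pm1\pm\lambda$ are distinct, so $v=y-\lambda x$ then determines $x$. This leaves at most $4n\cdot4^r$ points $x$.

For large $n$ the three counts add up to less than $2^{0.94n}$. □

**Theorem 13** *For $m\ge n$, we have $w(n,m)=\Theta(2^n\min\{1,\ m/n^2\})$, with absolute implied constants.*

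*Proof.* The lower bound is Lemma 3(b). Since $w(n,m)\le N$, it remains to prove $w(n,m)=O(mN/n^2)$ for large $n$.

Divide the outputs into $O(m/n)$ groups of at most $n/50$ each. The values of one group divide $X$ into at most $2^{n/50}$ classes. Using Lemma 12, remove free sets from each class until at most $2^{0.94n}$ of its points remain. This partitions $X$ into at most $50N/n$ free sets and at most $2^{0.96n}$ single points.

Each output of the group is constant on each piece, so its sign vector lies in the span of the indicators of the pieces. By Lemma 4, this span has cost at most $100N/n+2^{0.96n}=O(N/n)$. Add these spaces over all groups and apply Lemma 1. □

In particular $w(n,n)=\Theta(2^n/n)$, where [Ho, 1989] gave the bounds $\Omega(2^n/n^2)$ and $2^n$.

## 5 Conclusion

We have found the height of the 2-layer width hierarchy up to a constant factor for all $m\ge n$, and asymptotically whenever $m/n^2\to\infty$. From $m=n$ to $m=n^2$ the width is proportional to the number of outputs. It then approaches half the number of product terms, and stays there as long as $\log m=o(2^n)$. We have not found the leading constant for $m=O(n^2)$. Open question: does $w(n,\lceil cn^2\rceil)/2^n$ have a limit for each fixed $c>0$, and is that limit always below $1/2$?

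The results also compare adding layers with increasing width. For $m\le2^n$, the decoder of [Akutsu and Melkman, 2021] gives $w_3(n,m)=O(\sqrt{m2^n})$. So if $m/n^2\to\infty$ and $m=o(2^n)$, one added layer lowers the width from about $2^{n-1}$ to $o(2^n)$. If $m/2^n\to\infty$, Theorem 10(b) shows that two layers already achieve, asymptotically, the least width possible at any depth.

## References

[Akutsu and Melkman, 2021] T. Akutsu and A. A. Melkman. On the size and width of the decoder of a Boolean threshold autoencoder. arXiv:2112.10933, 2021.

[Alon, Frankl and Rödl, 1985] N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *Proceedings of FOCS*, 1985.

[Baldi and Vershynin, 2019] P. Baldi and R. Vershynin. The capacity of feedforward neural networks. *Neural Networks* 116, 2019.

[Baum, 1988] E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity* 4, 1988.

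[Cover, 1965] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* 14, 1965.

[Erdős, 1945] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51, 1945.

[Gallager, 1963] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[Ho, 1989] C. Ho. On multi-layered connectionist models: adding layers vs. increasing width. In *Proceedings of IJCAI*, 1989.

[Huang and Huang, 1991] S.-C. Huang and Y.-F. Huang. Bounds on the number of hidden neurons in multilayer perceptrons. *IEEE Transactions on Neural Networks* 2, 1991.

[Kane and Williams, 2016] D. M. Kane and R. Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In *Proceedings of STOC*, 2016.

[Komlós, 1967] J. Komlós. On the determinant of (0,1) matrices. *Studia Scientiarum Mathematicarum Hungarica* 2, 1967.

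[Odlyzko, 1988] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A* 47, 1988.
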